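# A sum rule for memory and prediction in linear recurrent networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear recurrent network driven by a correlated signal has a memory capacity $MC$ and a predictive capacity $PC$, each a complicated function of the weights and the signal. We show that their difference is simple. For any scalar stationary input with autocorrelation $R$, and any stable, controllable, noiseless network with recurrent matrix $W$, we have $MC=PC+\sum_{t\in\mathbb Z}R(t)\operatorname{tr}W^{|t|}$. This extends Jaeger's white-noise identity $MC=N$ to correlated input. We also prove that a stable linear network with scalar stationary input and full-state readout remembers its last $K$ inputs at least as well, in total, as it predicts the next $K$. This holds for every $K$, even with temporally white internal noise of arbitrary covariance. For noiseless networks, we obtain both capacities in closed form for exponentially correlated input. When the input's total predictability is finite, we also obtain a Gaussian limit law for $MC-N$ in large noiseless networks with independent random weights.

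---

An $N$-node linear recurrent network driven by white noise has memory capacity exactly $N$, provided that the input reaches all $N$ dimensions of its state [1, 2]. The weights decide which past inputs are remembered, but they cannot change the total.

Correlated input seems to spoil this conservation law. Memory capacity now depends on the weights, it can be far larger than $N$, and the network can forecast as well as remember. Marzen [3] introduced predictive capacity to measure forecasting, bounded it using Wiener filters, and showed that the two capacities can be maximized by very different networks. Her formulae for a single node contain a curious cancellation. For autocorrelation $e^{-\alpha|t|}$, each capacity is a somewhat unwieldy rational function of the weight $W$, but their difference is just $(e^\alpha+W)/(e^\alpha-W)$. So we take the title of Ref. [3] literally. What is the difference between memory and prediction, and can it ever be negative?

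Earlier work treats the capacities separately. Ref. [4] studied memory of correlated input in continuous time. Refs. [3, 5] gave exact discrete-time expressions that involve the inverse of an $N\times N$ covariance matrix. Ref. [2] proved that each capacity is at most $N$ times the peak of the normalized power spectrum, even for nonlinear networks. It also remarked, without proof, that memory should typically exceed prediction. Refs. [6–8] studied how noise affects the memory of uncorrelated input.

We find an exact formula for the difference, valid for every scalar stationary input. To our knowledge, it is the first extension of the identity $MC=N$ to arbitrary correlations. We then prove that the difference is nonnegative at every finite horizon, with or without white internal noise. Examples show that this can fail with partial readout, nonlinearity, or vector input. Finally, we use the formula to determine the memory capacity of large noiseless networks, including its constant term.

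## I. Model

The input $s(n)$ is a real, scalar, zero-mean, weakly stationary process with autocorrelation
$$R(t)=\langle s(n+t)s(n)\rangle=\int e^{i\theta t}\,d\mu(\theta),\qquad R(0)=1 .$$
The spectral measure $\mu$ can be any symmetric probability measure on the circle. The state $x(n)\in\mathbb R^N$ is the stationary solution of
$$x(n+1)=Wx(n)+s(n)v+\xi(n). \tag{1}$$
The real matrix $W$ is always assumed stable, meaning that its eigenvalues $d_1,\dots,d_N$ have modulus less than $1$. It need not be diagonalizable.

The noise $\xi$ has zero mean and is uncorrelated with the input at all lags. It is white in time, $\langle\xi(n)\xi(n')^\top\rangle=\delta_{nn'}\Sigma$, where $\Sigma$ is any positive semidefinite matrix. The network is *noiseless* if $\Sigma=0$.

The memory function $m(k)$ is the variance of the best linear estimate of $s(n-k)$ from the full state $x(n)$:
$$m(k)=p_k^\top C^{+}p_k,\qquad p_k=\langle s(n-k)x(n)\rangle,\qquad C=\langle x(n)x(n)^\top\rangle . \tag{2}$$
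Here $C^+$ is the pseudoinverse. The capacities at horizon $K$ are
$$MC_K=\sum_{k=1}^{K}m(k),\qquad PC_K=\sum_{k=0}^{K-1}m(-k). \tag{3}$$
They score the last $K$ inputs that the network has seen and the first $K$ that it has not. Their limits $MC,PC\in[0,\infty]$ are the capacities of Ref. [3].

We write $PC^*$ for the Wiener bound of Ref. [3], obtained by forecasting linearly from the entire past of the input. Thus $PC\le PC^*$. The bound is finite, for example, when $R$ is a finite sum of decaying exponentials.

Two more objects will be needed:
$$G=\sum_{j\ge0}W^jvv^\top (W^\top)^j,\qquad \Phi(z)=1+2\sum_{t\ge1}R(t)z^t\quad(|z|<1). \tag{4}$$
The matrix $G$ is the covariance that the noiseless network would have under white input. The network is *controllable* if $G$ is invertible. For noiseless networks this loses no generality, since we can restrict $W$ to the span of the vectors $W^jv$.

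## II. Results

The central quantity can be written in three ways:
$$\operatorname{tr}\Phi(W)=\sum_{t\in\mathbb Z}R(t)\operatorname{tr}W^{|t|}=\sum_{i=1}^N\int\frac{1-|d_i|^2}{|e^{i\theta}-d_i|^2}\,d\mu(\theta). \tag{5}$$
The last form follows by summing a geometric series. It shows that $\operatorname{tr}\Phi(W)$ is strictly positive.

**Theorem 1 (sum rule).** *Consider a noiseless, controllable network. Let $E_K$ be the error covariance of the best linear estimate of $x(n-K)$ from $x(n)$. For every $K\ge1$,*
$$MC_K-PC_K=\operatorname{tr}\left(G^{-1}E_K\right), \tag{6}$$
*and this number lies between $0$ and $\operatorname{tr}\Phi(W)$. Moreover,*
$$MC=PC+\sum_{t\in\mathbb Z}R(t)\operatorname{tr}W^{|t|}, \tag{7}$$
*where both sides may be infinite. If $R(t)\to0$, then $MC_K-PC_K\to\operatorname{tr}\Phi(W)$ even when both capacities diverge.*

The proof is in Appendix A. For white input, $PC=0$ and only the $t=0$ term survives, so Eq. (7) gives $MC=N$.

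For other inputs, each capacity depends nonlinearly on $R$ and couples all the eigenvalues. Their difference is linear in $R$, and each eigenvalue contributes to it separately. An eigenvalue $re^{i\theta}$ contributes the input spectrum averaged over a window of width about $1-r$ around frequency $\theta$.

Eq. (7) can also be read off the wiring diagram, since $\operatorname{tr}W^t$ is the total weight of closed walks of length $t$. Correlations at lag $t$ affect $MC-PC$ only through such walks. In particular, a controllable, noiseless network without directed cycles has $MC=PC+N$ for every input.

The same proof relates the two central values of the memory function. For every input and every noiseless, controllable network,
$$1-m(1)=(\det W)^2\,\bigl(1-m(0)\bigr). \tag{8}$$
This solves the standard example $R(t)=\lambda^{|t|}$, $|\lambda|<1$, at every network size. For that input, $p_{-k}=\lambda^{k+1}p_1$ for $k\ge0$, so $m(-k)=\lambda^{2k+2}m(1)$. Eq. (8) then determines $m(1)$, and Eq. (7) gives
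$$PC=\frac{\lambda^2}{1-\lambda^2}\cdot\frac{1-(\det W)^2}{1-\lambda^2(\det W)^2},\qquad MC=PC+\sum_{i=1}^N\frac{1+\lambda d_i}{1-\lambda d_i}. \tag{9}$$
Prediction of this input depends on the network only through its determinant. Setting $N=1$ and $\lambda=e^{-\alpha}$ recovers both one-node formulae of Ref. [3].

We turn next to noise. It degrades both memory and prediction, and Eq. (6) no longer applies. Nevertheless, it cannot change the sign of the difference.

**Theorem 2 (memory dominates prediction).** *For every network of the form (1), with any noise covariance $\Sigma$, and for every $K\geq1$,*
$$MC_K\ge PC_K . \tag{10}$$
*If $R(t)\to0$, then*
$$\lim_{K\to\infty}(MC_K-PC_K)=\operatorname{tr}\left(C^{+}\Phi(W)\,C_s\right), \tag{11}$$
*where $C_s$ is the state covariance of the same network with the noise turned off.*

Appendix B proves Eq. (10) by reducing it to a sum of squared commutators. Appendix C proves Eq. (11).

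One might expect Eq. (10) to follow from causality alone, since the state is built from past inputs. Four examples show that it does not.

First, the inequality can fail lag by lag. Take $R(t)=2^{-|t|}$ and one noiseless node with $W=-2/3$ and $v=1$. Then $p_2=\tfrac12+W/(1-W/2)=0$, so $m(2)=0<m(-1)$.

Second, it can fail if only part of the state is read. Take $R(t)=0.9^{|t|}$, and read only $y=2s(n-1)-s(n-2)$ from a two-node delay line. The variance of $y$ is $1.4$, and its covariance with $s(n-1)$ is $1.1$. For $j\geq 0$, its covariances with $s(n-2-j)$ and $s(n+j)$ are $0.8\,(0.9)^j$ and $0.99\,(0.9)^{j}$. Hence
$$MC=\frac{1.1^2+0.8^2/0.19}{1.4}\approx3.27,\qquad PC=\frac{0.99^2/0.19}{1.4}\approx3.68 .$$

Third, it can fail for nonlinear networks with full readout and Gaussian input. Keep the previous example, make the input Gaussian, and use the state coordinates $y$ and $s(n-1)+\kappa(y^2-1.4)$. This invertible change of variables defines a two-node polynomial network with the echo state property. The quadratic term is uncorrelated with every input, so it changes only the second diagonal entry of $C$. As $\kappa\to\infty$, the capacities tend to those of $y$ alone.

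Fourth, it can fail for vector input, with capacities summed over channels. Let the channels be $\eta(n),\eta(n-1),\eta(n-2)$, where $\eta$ is white. A single node that copies the first channel has $MC=1$ and $PC=2$.

Finally, we consider large networks. Since $0\le PC\le PC^*$, the sum rule determines $MC$ to within $PC^*$ at every size. The remainder can be identified as well.

**Theorem 3 (large networks).** *Suppose that $PC^*<\infty$ and that the networks are noiseless.*

*(a) Along any sequence of controllable networks with $\sum_i(1-|d_i|)\to\infty$,*
$$MC=\operatorname{tr}\Phi(W)+PC^*+o(1). \tag{12}$$

*(b) Let $W=gX/\sqrt N$, with $0<g<1$ fixed. Suppose that the entries of $X$ are independent draws from a fixed real distribution with a density, mean $0$, and variance $1$. Let $v\neq0$ be deterministic. Then $W$ is stable with probability tending to $1$, and $MC-N$ converges in distribution to a Gaussian with*
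$$\text{mean}=PC^*+2\sum_{t\ge1}R(2t)g^{2t},\qquad \text{variance}=4\sum_{t\ge1}t\,R(t)^2g^{2t}. \tag{13}$$

The proof is in Appendix D. It combines the sum rule with the classical completeness criterion for rational bases [9] and a random-matrix theorem of Ref. [10].

Input correlations therefore give these independent-weight networks no extra memory *per node* in the large-$N$ limit. The same is true of a controllable ring with a fixed weight $r\in(0,1)$. Its closed walks all have length divisible by $N$, so $MC-N\to PC^*$. The excess of $MC$ over $N$ reported for rings in Ref. [5] is thus a bounded correction.

Networks with many short loops behave differently. The random networks of Ref. [3] have independent eigenvalues uniform on $[-1,1]$. For the input $R(t)=\frac12e^{-0.1|t|}+\frac12e^{-|t|}$ used there, Eq. (7) and the law of large numbers give
$$\frac{MC}{N}\to\frac12\int_{-1}^1\Phi(z)\,dz=\frac12\sum_{\alpha\in\{0.1,\,1\}}\left(e^{\alpha}\ln\coth\frac\alpha2-1\right)\approx1.705 .$$

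The sum rule also gives a design recipe. Let $\phi_r=\max_{|z|\le r}\operatorname{Re}\Phi(z)$ for $r<1$. Among noiseless networks of even size $N$ and spectral radius at most $r$,
$$N\phi_r\le\sup MC\le N\phi_r+PC^* .$$
For the lower bound, take a controllable network with half its eigenvalues at a maximizing $z$ and half at $\bar z$. Unless the input is white, the maximum principle makes $\phi_r$ strictly increasing in $r$. To leading order in $N$, then, every correlated input with $PC^*<\infty$ pushes memory-optimal networks toward the edge of stability.

## III. Discussion

Under white input, a noiseless linear network has a fixed amount of memory to distribute over lags. Under correlated input, the quantity with a simple law is memory minus prediction. Memory capacity then has two parts: the predictive capacity, which the signal limits, and a sum over eigenvalues, which grows with the network. Maximizing $MC$ in a large network mostly maximizes the second part. This helps explain why Ref. [3] found memory to be a poor proxy for prediction.

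The role of closed walks agrees with Ref. [11], where short loops were used to tune reservoirs to the spectrum of a signal. Eq. (7) gives the exact contribution of such loops in the linear case. An information-theoretic difference between memory and prediction also appears in Ref. [12], which relates it to dissipation. For Gaussian input with $m(1)<1$, Eq. (8) evaluates that one-step difference as $-\ln|\det W|$.

Theorem 3 concerns exact capacities. Large random networks often have badly conditioned covariances, so finite-precision estimates can fall well below these values [13]. Theorem 2 has no such fragility with respect to white internal noise. We do not know whether Eq. (10) holds for standard $\tanh$ networks with Gaussian input. The polynomial example above shows that any proof would have to use the form of the nonlinearity.

## Appendix A: Derivation of the sum rule

We compute the trace of one quadratic form in two orthonormal bases. The space $V_0$ below is a standard model space, and $\mathcal J$ is its usual conjugation [14]. We verify the properties that we use.

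**Filters.** For a real Laurent series $f(z)=\sum_jf_jz^j$ with $\sum_j|f_j|<\infty$, set
$$s[f]=\sum_jf_j\,s(-1-j).$$
We use two quadratic forms on such filters: the variance $\langle s[f]^2\rangle=\int|f(e^{i\theta})|^2d\mu$, and the Euclidean form $\sum_jf_j^2=\int|f(e^{i\theta})|^2d\theta/2\pi$. In this appendix, "orthonormal" refers to the Euclidean form.

Let $q(z)=\det(I-zW)$. For $K\geq 0$, define the $(N+K)$-dimensional space
$$V_K=\{p/q:\ p\text{ a real polynomial},\ \deg p<N+K\}.$$
We have $x(0)=s[F]$ componentwise, where $F(z)=(I-zW)^{-1}v$. By Cramer's rule, the components of $F$ lie in $V_0$. Their Euclidean Gram matrix is $G$. Hence the components $u_1,\dots,u_N$ of $u=G^{-1/2}F$ form an orthonormal basis of $V_0$, and
$$s[z^Ku]=G^{-1/2}x(-K).$$

Let $Q(f)$ be the variance of the best linear estimate of $s[f]$ from $x(0)$:
$$Q(f)=\langle s[f]^2\rangle-\min_{h\in V_0}\langle s[f-h]^2\rangle .$$
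This is a quadratic form, and $m(k)=Q(z^{k-1})$ for every integer $k$.

**Reflection.** Define
$$B(z)=\frac{z^Nq(1/z)}{q(z)},\qquad(\mathcal Jf)(z)=z^{-1}B(z)f(1/z).$$
All coefficients are real, so $|B|=1$ and $|\mathcal Jf|=|f|$ on the unit circle. Thus $\mathcal J$ preserves both the variance and the Euclidean form. Also,
$$z^K\mathcal J(p/q)=z^{N+K-1}p(1/z)/q(z),$$
so $z^K\mathcal J$ maps $V_K$ onto itself. The case $K=0$ implies $Q(\mathcal Jf)=Q(f)$. Taking $f=z^{-k-1}$ gives
$$m(-k)=Q(z^kB). \tag{A1}$$

**Two bases.** The filters
$$1,\ z,\ \dots,\ z^{K-1},\quad z^Ku_1,\ \dots,\ z^Ku_N$$
form an orthonormal basis of $V_K$. Applying $z^K\mathcal J$ gives a second orthonormal basis,
$$z^{K-1}B,\ \dots,\ zB,\ B,\quad\mathcal Ju_1,\ \dots,\ \mathcal Ju_N .$$
The sum of $Q$ over an orthonormal basis does not depend on the basis. By Eq. (A1) and $Q(\mathcal Ju_i)=Q(u_i)$,
$$MC_K+\sum_iQ(z^Ku_i)=PC_K+\sum_iQ(u_i). \tag{A2}$$
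The sum on the right is $\operatorname{tr}(G^{-1}C)$, and the sum on the left is $\operatorname{tr}(G^{-1}(C-E_K))$. This proves Eq. (6).

Grouping the terms of $C=\sum_{i,j\ge0}R(i-j)W^ivv^\top(W^\top)^j$ by $i-j$ gives
$$C=G+\sum_{t\ge1}R(t)\left(W^tG+G(W^\top)^t\right).$$
Therefore $\operatorname{tr}(G^{-1}C)=\operatorname{tr}\Phi(W)$. Since $0\preceq E_K\preceq C$, the two bounds in Theorem 1 follow.

**Infinite horizon.** Write $u_i=\sum_{j\ge0}u_{ij}z^j$. The triangle inequality gives
$$Q(z^Ku_i)^{1/2}\le\sum_{j\ge0}|u_{ij}|\,m(K+j+1)^{1/2}.$$
If $m(k)\to0$ as $k\to+\infty$, Eq. (A2) therefore yields $MC_K-PC_K\to\operatorname{tr}\Phi(W)$.

This condition holds when $R(t)\to0$, because then $p_k=\sum_{j\ge0}R(k-1-j)W^jv\to0$. It also holds when $PC<\infty$, because the upper bound just proved makes $MC$ finite. If $PC=\infty$, the lower bound gives $MC=\infty$. This proves Eq. (7) in all cases and completes Theorem 1.

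**Recall of recent inputs.** Write $B=\sum_{i\ge0}b_iz^i$. For $j\ge0$, the filter $z^{-j-1}\bigl(B-\sum_{i\le j}b_iz^i\bigr)$ lies in $V_0$, since its product with $q$ is a polynomial of degree less than $N$. So $\mathcal Jz^j=z^{-j-1}B$ has the same estimation error as $\sum_{i\le j}b_iz^{i-j-1}$. As $\mathcal J$ preserves estimation errors,
$$1-m(j+1)=\min_{h\in V_0}\Bigl\langle s\Bigl[\sum_{i\le j}b_iz^{i-j-1}-h\Bigr]^2\Bigr\rangle\le\Bigl(\sum_{i\le j}|b_i|\Bigr)^2. \tag{A3}$$
For $j=0$, the middle expression equals $b_0^2(1-m(0))$. Since $b_0=\det(-W)$, this proves Eq. (8).

## Appendix B: Derivation of the inequality for noisy networks

We first reduce Eq. (10) to a statement in linear algebra.

**Lemma.** *Let $Y$ be an invertible operator on a real inner product space of finite dimension $L$, and suppose that $e,Ye,\dots,Y^{L-1}e$ is a basis. Assume that*

*(i) a linear map $J$ satisfies $JY^ke=Y^{-1-k}e$ for all $k\in\mathbb Z$, and*

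*(ii) $\min_{b\in\mathbb R}\|Yf-be\|\le\|f\|$ for all $f$.*

*Then, for every $K\geq1$,*
$$\sum_{k=0}^{K-1}\|Y^ke\|^2\ \ge\ \sum_{k=1}^{K}\|Y^{-k}e\|^2 .$$

**The lemma implies Eq. (10).** Suppose first that $\Sigma$ is positive definite and that $\mu$ has finite support. The random variables $s(j)$, $j\in\mathbb Z$, then span a finite-dimensional space. On it, define
$$Ys(j)=s(j+1),\qquad Js(j)=s(-1-j),\qquad e=s(0).$$
Both maps are well defined and invertible because they preserve covariances. Since $Y^{-1}$ is a polynomial in $Y$, the vector $e$ is cyclic for $Y$. Condition (i) is immediate.

Give this space the norm
$$\|f\|^2=\min_{a\in\mathbb R^N}\langle(f-a^\top x(0))^2\rangle .$$
This quadratic form is positive definite: the noise contributes at least $a^\top\Sigma a$, so zero error forces $a=0$ and then $f=0$. By stationarity, and because $\xi(0)$ is uncorrelated with $x(0)$ and with the input,
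$$
\begin{aligned}
\|f\|^2&=\min_a\langle(Yf-a^\top x(1))^2\rangle\\
&=\min_a\Bigl[\bigl\langle(Yf-a^\top Wx(0)-a^\top v\,s(0))^2\bigr\rangle+a^\top\Sigma a\Bigr]\\
&\ge\min_b\|Yf-be\|^2 .
\end{aligned}
$$
This is condition (ii). Since $\|Y^{-k}e\|^2=1-m(k)$, the lemma says that $K-PC_K\ge K-MC_K$.

For general $\mu$, take symmetric, finitely supported probability measures converging weakly to $\mu$. Their autocorrelations converge pointwise and are bounded by $1$, so the corresponding $p_k$ and $C$ converge. As $C\succeq\Sigma\succ0$, each $m(k)$ converges too.

For singular $\Sigma$, replace it by $\Sigma+\epsilon I$. This leaves $p_k$ unchanged, and the new covariance $C_\epsilon$ decreases to $C$ as $\epsilon\downarrow0$. The new memory function $\sup_a(2a^\top p_k-a^\top C_\epsilon a)$ therefore increases to $m(k)$. So Eq. (10) holds in general.

**Proof of the lemma.**

*Step 1: a stable contraction.* Let $Z$ be $Y$ followed by orthogonal projection onto $e^\perp$. By (ii), $Z$ is a contraction. The range of $Y-Z$ lies in $\mathbb Re$, so $e$ is also cyclic for $Z$.

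Suppose that $Z$ had an eigenvalue $\omega$ of modulus $1$. Choose a nonzero complex vector $w$ with $Z^*w=\bar\omega w$. Then
$$\|Zw-\omega w\|^2=\|Zw\|^2-\|w\|^2\le0 .$$
Thus $w$ is in the range of $Z$, and so $w\perp e$. As $w$ is an eigenvector of $Z^*$, it is orthogonal to every $Z^ke$, contradicting cyclicity. Hence $Z$ is stable.

*Step 2: coordinates in which $J$ transposes $Z$.* Let $\ell$ be the linear functional with $\ell(Y^je)=0$ for $0\le j\le L-2$ and $\ell(Y^{L-1}e)=1$. Use the coordinates
$$f_i=\ell(Y^if),\qquad0\le i\le L-1 .$$
These are valid coordinates because the matrix $\ell(Y^{i+j}e)$ has ones on its antidiagonal and zeros above it. In them, $e=(0,\dots,0,1)^\top$, and $(Zf)_i=(Yf)_i=f_{i+1}$ for $i\le L-2$. Consequently $(Z^ke)_i=a_{k+i}$ for all $k\geq0$, where $a$ is a sequence with $a_j=0$ for all $j<L-1$.

Condition (i) gives $J^2=I$ and $JY=Y^{-1}J$. The functional $f\mapsto\ell(Y^{L-1}Jf)$ vanishes on $e,\dots,Y^{L-2}e$, so it equals $\sigma\ell$ for some scalar $\sigma$. Then
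$$(Jf)_i=\ell(Y^{L-1}JY^{L-1-i}f)=\sigma f_{L-1-i},$$
and $J^2=I$ forces $\sigma=\pm1$. Up to sign, $J$ reverses the coordinates.

Let $\Gamma=\sum_{k\ge0}Z^ke\,(Z^ke)^\top$. This series converges and is positive definite by Step 1. For $t\ge0$,
$$(Z^t\Gamma)_{ij}=\sum_{k\ge0}a_{k+t+i}\,a_{k+j}=\sum_{k\in\mathbb Z}a_{k+t+i}\,a_{k+j}$$
depends only on $i-j$. Reversing both indices of a Toeplitz matrix transposes it, so
$$J(Z^t\Gamma)J^\top=(Z^t\Gamma)^\top .$$
This identity survives a change of coordinates $f\mapsto Pf$, under which operators are conjugated by $P$ and $\Gamma\mapsto P\Gamma P^\top$. From now on, use coordinates in which $\Gamma=I$. The cases $t=0,1$, together with $J^2=I$, give
$$J=J^\top=J^{-1},\qquad JZJ=Z^\top. \tag{B1}$$
Thus $JTJ=T^\top$ for every polynomial $T$ in $Z$.

*Step 3: factoring the norm.* Write $\|f\|^2=f^\top Hf$. Since $Z$ is a contraction in this norm, $H-Z^\top HZ=\sum_ic_ic_i^\top$ for finitely many vectors $c_i$. By Eq. (B1), $Je$ is cyclic for $Z^\top$. So $c_i=T_i^\top Je$, where each $T_i$ is a polynomial in $Z$. Stability then gives
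$$H=\sum_i\sum_{k\ge0}(Z^\top)^kc_ic_i^\top Z^k=\sum_iT_i^\top(J\Gamma J)\,T_i=\sum_iT_i^\top T_i. \tag{B2}$$

*Step 4: factoring the trajectory.* Let $M=\sum_{k=0}^{K-1}Y^ke\,(Y^ke)^\top$. By (i), the difference between the two sides of the claimed inequality is $\operatorname{tr}\bigl(H(M-JMJ)\bigr)$.

Define $y_{-1}=0$, $y_k=Y^ke$ for $0\le k<K$, and $y_k=Zy_{k-1}$ for $k\ge K$. Then $y_k=Zy_{k-1}+h_ke$ for scalars $h_k$ that vanish when $k\ge K$. Hence $y_k=\sum_{j=0}^kh_jZ^{k-j}e$. Using $\Gamma=I$,
$$\sum_{k\ge0}y_ky_k^\top=\gamma_0I+\sum_{t\ge1}\gamma_t\bigl(Z^t+(Z^\top)^t\bigr),\qquad\gamma_t=\sum_jh_jh_{j+t}.$$
By Eq. (B1), this matrix is unchanged under conjugation by $J$.

By cyclicity, $y_K=De$ for some polynomial $D$ in $Z$. Thus $\sum_{k\ge K}y_ky_k^\top=DD^\top$, and the invariant matrix above is $M+DD^\top$. It follows that
$$M-JMJ=D^\top D-DD^\top. \tag{B3}$$

*Step 5: a sum of squares.* Let $\|\cdot\|_F$ be the Frobenius norm. Eqs. (B2) and (B3) give
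$$\operatorname{tr}\bigl(H(M-JMJ)\bigr)=\sum_i\left(\|T_iD^\top\|_F^2-\|T_iD\|_F^2\right).$$
We finish with the trace computation familiar from the matrix case of Fuglede's theorem. For $T=T_i$, the relation $TD=DT$ gives
$$\operatorname{tr}\bigl((TD^\top)^\top D^\top T\bigr)=\operatorname{tr}\bigl(TD\,(DT)^\top\bigr)=\|TD\|_F^2 .$$
Conjugating by $J$ and then transposing gives $\|D^\top T\|_F=\|DT^\top\|_F=\|TD^\top\|_F$. Therefore
$$\operatorname{tr}\bigl(H(M-JMJ)\bigr)=\frac12\sum_i\|T_iD^\top-D^\top T_i\|_F^2\ge0 .\qquad\square$$

## Appendix C: Derivation of the limiting difference with noise

Let $w_j=W^jv$. Noise does not change the vectors $p_k$, so
$$p_k=\sum_{j\ge0}R(k-1-j)w_j,\qquad p_{1-k}=\sum_{j\ge0}R(k+j)w_j .$$
We have $MC_K-PC_K=\operatorname{tr}(C^+\Delta_K)$, where
$$\Delta_K=\sum_{k=1}^K\left(p_kp_k^\top-p_{1-k}p_{1-k}^\top\right).$$
Put $\rho_{ij}(l)=R(l-i)R(l-j)$. On expanding $\Delta_K$, the term $w_iw_j^\top$ appears with coefficient
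$$\sum_{l=0}^{K-1}\rho_{ij}(l)-\sum_{l=i+j+1}^{i+j+K}\rho_{ij}(l)=\sum_{l=0}^{i+j}\rho_{ij}(l)-\sum_{l=K}^{K+i+j}\rho_{ij}(l).$$
The last sum has modulus at most $i+j+1$, and it tends to zero as $K\to\infty$ if $R(t)\to0$. The $w_j$ decay exponentially, so dominated convergence removes its contribution.

Split the remaining sum into the ranges $l=i$, $l<i$, and $l>i$:
$$\sum_{l=0}^{i+j}\rho_{ij}(l)=R(i-j)+\sum_{t=1}^{i}R(t)R\bigl((i-t)-j\bigr)+\sum_{t=1}^{j}R(t)R\bigl(i-(j-t)\bigr).$$
Since $C_s=\sum_{i,j\geq0}R(i-j)w_iw_j^\top$, we obtain
$$\Delta_K\to C_s+\sum_{t\ge1}R(t)\left(W^tC_s+C_s(W^\top)^t\right)=\tfrac12\left(\Phi(W)C_s+C_s\Phi(W)^\top\right).$$
Taking the trace against the symmetric matrix $C^+$ proves Eq. (11).

## Appendix D: Derivation of the large-network limits

**Part (a).** The eigenvalues of $W$ are closed under complex conjugation, so $B(z)=\prod_i(z-d_i)/(1-\bar d_iz)$. On the circle $|z|=1/2$,
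$$1-\left|\frac{z-d_i}{1-\bar d_iz}\right|^2=\frac{(1-|z|^2)(1-|d_i|^2)}{|1-\bar d_iz|^2}\ge\frac{1-|d_i|}{3}.$$
Hence $|B(z)|^2\le\exp\bigl(-\frac13\sum_i(1-|d_i|)\bigr)\to0$ there. By Cauchy's estimate, each fixed Taylor coefficient of $B$ tends to zero. Eq. (A3) then shows that $m(k)\to1$ for every fixed $k\ge1$.

The span of the components of $x(0)$ lies in the closed span of the past inputs, and we have just shown that it approximates each past input. Projection onto the state therefore converges strongly to projection onto the past. Each $m(-k)$, $k\geq 0$, converges to its Wiener value and is bounded by that value. Dominated convergence gives $PC\to PC^*$, and Eq. (7) gives Eq. (12).

**Part (b).** We use Theorems 1.1 and 1.2 of Ref. [10]. For real i.i.d. entries with mean $0$ and variance $1$, they state the following.

- The spectral radius of $X/\sqrt N$ tends to $1$ in probability.
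- In the topology of locally uniform convergence on the unit disc, $q_N(z)=\det(I-zX/\sqrt N)$ converges in distribution to
$$q_\infty(z)=\sqrt{1-z^2}\,\exp\Bigl(-\sum_{t\ge1}\zeta_t\frac{z^t}{\sqrt t}\Bigr),$$
where the $\zeta_t$ are independent real standard Gaussians.

The determinant of $[v,Wv,\dots,W^{N-1}v]$ is a nonzero polynomial in the entries of $W$. The network is therefore almost surely controllable.

Fix $r\in(g,1)$. With probability tending to $1$, $q_N$ has no zero in $|z|\le r$. On this event, $W$ has spectral radius below $g/r<1$, and $\sum_i(1-|d_i|)\ge N(1-g/r)$. Part (a) holds along every sequence of such networks, so $PC\to PC^*$ in probability.

For $h$ holomorphic on the unit disc with no zero in $|z|\le r$, define
$$\mathcal L(h)=-\frac1{2\pi i}\oint_{|z|=r}\bigl(\Phi(g/z)-1\bigr)\frac{h'(z)}{h(z)}\,dz .$$
This functional is continuous on the open set of such $h$, and that set contains $q_\infty$ almost surely. If $-h'/h=\sum_{t\ge1}\tau_tz^{t-1}$, then $\mathcal L(h)=2\sum_{t\ge1}R(t)g^t\tau_t$.

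For $h=q_N$, we have $\tau_t=\operatorname{tr}(X/\sqrt N)^t$, so $\mathcal L(q_N)=\operatorname{tr}\Phi(W)-N$. For $h=q_\infty$, we have $\tau_t=\sqrt t\,\zeta_t+\mathbf 1_{\{t\text{ even}\}}$. Eq. (7), the continuous mapping theorem, and Slutsky's theorem now give
$$MC-N\ \Longrightarrow\ PC^*+2\sum_{t\ge1}R(2t)g^{2t}+2\sum_{t\ge1}\sqrt t\,R(t)g^t\zeta_t ,$$
which is the Gaussian described by Eq. (13).
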